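\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\title{Generic Linear Convergence of Cyclic Relaxed Douglas-Rachford
Splitting for Arbitrary Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Jansen and Luke proved local convergence of the cyclic relaxed
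Douglas-Rachford algorithm for inconsistent feasibility, assuming regularity
of the sets and an error bound for the fixed point mapping. For relaxation
parameters in $(0,1)$, we show that after almost every rigid motion of the sets
the first assumption implies the second, with a linear gauge. In particular,
for any closed convex sets in almost every position, the algorithm converges
linearly from every starting point. After almost every smooth deformation
neither assumption is needed. For arbitrary closed sets the error bound then
holds at every infeasible fixed point, and such a point, if its projections are
unique, is either linearly attracting or unstable.
\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_m$, $m\ge2$, be nonempty closed subsets of $\E=\R^n$. The
feasibility problem
\begin{equation}\label{e:feas}
 \mbox{Find } z\in A_1\cap\dots\cap A_m
\end{equation}
is \emph{inconsistent} if it has no solution. Projection algorithms are applied
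to such problems all the same, and one asks whether, and how fast, they approach
their fixed points. Write $P_A$ for the projector onto $A$ and $R_A=2P_A-\Id$
for the reflector, and read indices modulo $m$. The cyclic relaxed
Douglas-Rachford algorithm generates \emph{orbits} $x^{(k+1)}\in Tx^{(k)}$, where
\begin{equation}\label{e:T}
 T=T_{1,2}\circ\dots\circ T_{m,m+1},\qquad
 T_{j,j+1}=\tfrac{\lambda}{2}(R_{A_j}R_{A_{j+1}}+\Id)+(1-\lambda)P_{A_{j+1}}.
\end{equation}
The same projection onto $A_{j+1}$ is used in both terms of $T_{j,j+1}$.

The two-set mapping was introduced in \cite{Luke05}. Its local convergence for
inconsistent nonconvex problems was analyzed in \cite{LM}, and that of cyclic
projections ($\lambda=0$) in \cite{LTT}. Both analyses assume a form of
subtransversality. The cyclic scheme with $\lambda=1$ is due to Borwein and Tam
\cite{BT14,BT15}. For consistent problems, Dao and Phan \cite{DP} proved linear
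convergence of a family of cyclic schemes containing \eqref{e:T}, under
regularity of the sets and of their intersection.

The closest earlier work is that of Dinh, Jansen and Luke, who treat \eqref{e:T}
for inconsistent problems. Their convergence theorem \cite[Theorem 3]{DJL}
assumes that
\begin{enumerate}[(a)]
\item $T$ has fixed points;
\item the sets are $\epsilon$-super-regular at a distance, on neighborhoods
which the reflectors and the $T_{j,j+1}$ map into one another;
\item $\dist(x,\Fix T)$ is locally bounded by a gauge function of $\dist(x,Tx)$.
\end{enumerate}
The gauge must also be compatible with the constants in (b). The authors point
out that (c) is hard to verify, and suggest that it might be established
generically, with a linear gauge, for their applications. An error bound of this
kind is necessary for linear convergence \cite{LTeT}. The genericity results for
nonconvex sets that we know of rest on algebraic structure. Drusvyatskiy, Ioffe
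and Lewis \cite[Theorem 7.1]{DIL} show that two semialgebraic sets are
transversal at all common points after almost every translation, which gives no
information when the sets are disjoint. Hu and Ye \cite{HY} obtain generic linear
rates for least squares problems over smooth varieties. Methods based on an
objective function do not carry over to \eqref{e:T}, since already for $\lambda=0$
and $m\ge3$ the cycles have no variational characterization \cite{BCC}.

Here we prove generic results for \emph{arbitrary} closed sets and every
$\lambda\in(0,1)$. After almost every rigid motion of the sets, (a) and (b) alone
give (c) with a linear gauge, and linear convergence. For convex sets (a) can be
dropped as well, and convergence is global. After almost every smooth deformation
from an explicit finite-dimensional family, (c) holds at all fixed points outside
the intersection, without (b). Where the projections are unique, stability alone
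is then equivalent to local linear convergence. These statements concern almost
every position of the sets, and they fail for some positions. Translations alone
do not suffice, and $\lambda=1$ has to be excluded.

Section \ref{s:notation} collects the tools. Section \ref{s:fixed} studies the
fixed points: Theorem \ref{t:eb} is the error bound, and Theorem \ref{t:hyp}, an
analogue of the Kupka--Smale theorem for fixed points \cite{PdM}, gives
differentiability and hyperbolicity. Section \ref{s:quant} contains the main
result, Theorem \ref{t:main}, followed by the convex case and by examples that
mark the limits of the theorem.

\section{Notation and basic tools}\label{s:notation}
Unless stated otherwise, $\lambda\in(0,1)$ is fixed. We write $|\cdot|$ for the
Euclidean norm, $\Hs^k$ for Hausdorff measure, and $\hat u=u/|u|$, with
$\hat0=0$. A fixed point of $T$ is \emph{infeasible} if it does not solve
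\eqref{e:feas}. For an inconsistent problem all fixed points are infeasible.

\begin{definition}[placements]\label{d:place}
We consider two families of maps $(\Phi_1^\theta,\dots,\Phi_m^\theta)$,
$\theta\in\Theta$.
\begin{enumerate}[(i)]
\item \emph{Rigid placements}: $\Theta=SE(n)^m$ with Haar measure, and
$\Phi^\theta_j=\theta_j$.
\item \emph{Deformations}: let $\mathcal V$ be any finite-dimensional space of
$C^\infty$ maps $\E\to\E$ with bounded first and second derivatives that contains
$e^{-|x|^2}p(x)$ for all polynomial maps $p$ of degree at most $4$. Then
$\Theta=\{\theta\in\mathcal V^m:\max_j\|D\theta_j\|_\infty<1\}$ with Lebesgue
measure, and $\Phi_j^\theta=\Id+\theta_j$.
\end{enumerate}
In both cases $\nu=\dim\Theta$, $A_j^\theta=\Phi_j^\theta(A_j)$, and $T^\theta$
is the mapping \eqref{e:T} for the sets $A_j^\theta$.
\end{definition}
The second notion of genericity follows the idea of prevalence \cite{HSY}. Call
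a $C^\infty$ diffeomorphism $\Phi$ of $\E$ \emph{admissible} if $\Phi$ and
$\Phi^{-1}$ have bounded first and second derivatives. All the $\Phi^\theta_j$
are admissible.

We first identify what hypothesis (b) says about a projector. Let $U$ be open and
$\Lambda=U\cap P_A^{-1}(A\cap U)$. Super-regularity at a distance with constant
$\epsilon$, as used in \cite[Definition 1 and Assumption 1]{DJL}, means that
\begin{equation}\label{e:sr}
 \ip{u-u'}{a-a'}\ge-\epsilon|u-u'|\,|a-a'|
\end{equation}
whenever $a+u\in U$, $a'+u'\in\Lambda$, $a\in P_A(a+u)$ and $a'\in P_A(a'+u')$.

\begin{lemma}[Lipschitz projectors]\label{l:proj}
Let $A\subset\E$ be nonempty and closed.
\begin{enumerate}[(i)]
\item If $P_A$ is single-valued and $L$-Lipschitz on an open ball, then on this
ball
\[ |P_Ax-P_Ax'|^2\le L\ip{P_Ax-P_Ax'}{x-x'}. \]
\item If \eqref{e:sr} holds with $\epsilon<1$, then $\Lambda$ is open, and $P_A$
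is single-valued and nonexpansive on every open ball in $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every element of $P_Ax$ is a subgradient at $x$ of Asplund's convex function
$x\mapsto\sup_{a\in A}(\ip xa-|a|^2/2)$. Where $P_A$ is Lipschitz, its Jacobian
is therefore symmetric and positive semidefinite almost everywhere.

(i) Mollifications of $P_A$ have symmetric Jacobians between $0$ and $L\,\Id$.
Integrating along $[x,x']$ gives the inequality for them, and it passes to the
limit.

(ii) By \eqref{e:sr}, $|(a+u)-(a'+u')|^2\ge(1-\epsilon)|a-a'|^2$. Hence $\Lambda$
is open, and $P_A$ is single-valued and Lipschitz on it. If $DP_A(x)$ had an
eigenvalue $\mu>1$, differentiating \eqref{e:sr} along an eigenvector would give
$-\mu(\mu-1)\ge-\epsilon\mu(\mu-1)$, which is false. So $\|DP_A\|\le1$ almost
everywhere in $\Lambda$.
\end{proof}

For general sets we work with normals in place of projectors. For $r>0$ let
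\begin{align*}
 \N_r(A)&=\{(a,u): a\in P_A(a+ru)\}\\
 &=\{(a,u)\in A\times\E: 2r\ip u{a'-a}\le|a'-a|^2\ \ \forall a'\in A\}.
\end{align*}
These sets are closed and increase as $r\downarrow0$. Their elements are the
\emph{contacts} of $A$. A contact $(a,u)$ is \emph{smooth} if, for all small $r$,
the tangent (contingent) cone to $\N_r(A)$ at $(a,u)$ is one and the same
$n$-dimensional subspace $\Ls$, and $\Ls=\E\times\{0\}$ in case $u=0$. A
diffeomorphism acts on pairs by $\Phi_*(a,u)=(\Phi(a),D\Phi(a)^{-\top}u)$. The
next lemma is a form of the known rectifiability of normal bundles
\cite{Fed,HLW}, based on Minty's parametrization \cite[Chapter 12]{RW}.

\begin{lemma}[contacts]\label{l:contact}
Let $A$ be nonempty and closed, $r>0$, and $\Phi$ admissible.
\begin{enumerate}[(i)]
\item The map $(a,u)\mapsto2a+ru$ has a Lipschitz right inverse
$\chi_r:\E\to\E\times\E$ whose range contains $\N_r(A)$, such that the difference
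$(\alpha,\beta)$ of any two values of $\chi_r$ satisfies
\begin{equation}\label{e:mono}
 \ip\alpha{\alpha+r\beta}\ge0 .
\end{equation}
\item If $\Phi_*(a,u)=(\tilde a,\tilde u)\in\N_r(\Phi(A))$, then
$(a,u)\in\N_{r'}(A)$, where
\[ 1/r'=\|D\Phi\|_\infty^2/r+|\tilde u|\,\|D^2\Phi\|_\infty. \]
\item The nonsmooth contacts form an $\Hs^n$-null set. Smoothness is preserved by
$\Phi_*$ and by $(a,u)\mapsto(a,tu)$, $t>0$, and $\Ls$ is transformed by the
derivatives of these maps. The smooth contacts form a Borel set on which $\Ls$ is
a Borel function.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The operator $P_A^{-1}$ is monotone. The resolvent $J$ of a maximal monotone
extension is firmly nonexpansive on $\E$, and $J(x+a)=a$ whenever $a\in P_Ax$.
Take $\chi_r(\zeta)=(J\zeta,(\zeta-2J\zeta)/r)$.

(ii) For $a'\in A$, Taylor's formula gives
\[
 \ip u{a'-a}\le\ip{\tilde u}{\Phi(a')-\Phi(a)}
 +\tfrac12|\tilde u|\,\|D^2\Phi\|_\infty|a'-a|^2\le\frac{|a'-a|^2}{2r'}.
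\]

(iii) Almost every point $\zeta$ of $\chi_r^{-1}(\N_r(A))$ is a density point of
this set at which $\chi_r$ is differentiable. As $\chi_r$ has a linear left
inverse, the tangent cone to $\N_r(A)$ at $\chi_r(\zeta)$ is then the
$n$-dimensional range of $D\chi_r(\zeta)$. Apply this for $r=1/k$,
$k\in\mathbb N$. The tangent cones are nested, so outside a null set they agree
for all small $r$. At $(a,0)$ they contain $\E\times\{0\}$ if $a$ is a density
point of $A$. This proves the first claim. Invariance under $\Phi_*$ follows from
(ii) for $\Phi$ and $\Phi^{-1}$, and scaling $u$ by $t$ maps $\N_r(A)$ onto
$\N_{r/t}(A)$. Finally, the distance from a vector $\xi$ to the tangent cone at
$p$ equals $\liminf_{t\downarrow0}\dist(p+t\xi,\N_r(A))/t$, a Borel function of
$p$.
\end{proof}

The last tool is a Lipschitz version of the parametric transversality theorem.
Its first step is the inverse function argument of Kummer \cite{Kum}. Let $F$ be
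a Lipschitz map from a neighborhood of $\bar q\in\R^N\times\R^\nu$ to $\R^N$,
with $F(\bar q)=0$. We call $F$ \emph{nondegenerate along} an $N$-dimensional
subspace $V$ if, for some $c>0$,
\[
 |F(q)-F(q')|\ge c|q-q'|\quad\mbox{for all $q,q'$ near $\bar q$ with }q-q'\in V.
\]

\begin{lemma}[Lipschitz transversality]\label{l:sard}
If $F$ is nondegenerate along $V$, then $\bar q$ has an open neighborhood $O$
such that $Z=O\cap F^{-1}(0)$ has the following properties.
\begin{enumerate}[(i)]
\item $\Hs^\nu(Z)<\infty$.
\item If $\pi:\R^{N+\nu}\to\E$ is a linear surjection vanishing on $V$ and
$B\subset\E$ is null, then $\Hs^\nu(Z\cap\pi^{-1}B)=0$.
\item For almost every $\theta\in\R^\nu$ and every $\zeta$ with
$(\zeta,\theta)\in Z$, there is $C$ such that
$|\zeta'-\zeta|\le C|F(\zeta',\theta)|$ for all $\zeta'$ near $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $V^\perp$ and $H(q)=(F(q),\Pi q)$.
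Comparing $q$ and $q'$ with $q+\Pi(q'-q)$ shows that $H$ is bi-Lipschitz on a
small ball $O$. By invariance of domain, $H(O)$ is open. Thus
$\Gamma(t)=H^{-1}(0,t)$ is a Lipschitz parametrization of $Z$ by a bounded open
subset of $V^\perp$. This gives (i), and also (ii) because $\pi\Gamma(t)=\pi t$.

Let $\Gamma_2$ be the $\R^\nu$-component of $\Gamma$. By Rademacher's theorem and
the area formula, for almost every $\theta$ the map $\Gamma_2$ has an invertible
derivative at every $t\in\Gamma_2^{-1}(\theta)$. For such $t$ let
$\Gamma(t)=(\zeta,\theta)$, and put $q=(\zeta',\theta)$ and $t'=\Pi q$. As
$\zeta'\to\zeta$ we have $|q-\Gamma(t')|=O(|F(q)|)$, since $H^{-1}$ is Lipschitz.
Hence $|\Gamma_2(t')-\Gamma_2(t)|=O(|F(q)|)$, so $|t'-t|=O(|F(q)|)$, and
therefore $|q-\Gamma(t)|=O(|F(q)|)$.
\end{proof}

\section{Analysis of Generic Fixed Points}\label{s:fixed}
We write the fixed point condition as a Lipschitz system of equations in the
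contacts and the placement, and construct subspaces along which this system is
nondegenerate. One evaluation of $T$ projects twice onto each set. The two
contacts cannot in general be moved independently, and this is the main
difficulty.

\subsection{The cycle equations}\label{s:cycle}
For $\sigma=(a_j,u_j,c_j,w_j)_{j=1}^m\in\E^{4m}$ put $x_j=a_j+u_j$,
$y_j=c_j+w_j$ and
\[
 X_j(\sigma)=x_j-a_{j+1}+\lambda w_j,\qquad Y_j(\sigma)=y_j-a_{j+1}+u_{j+1}.
\]
We call $\sigma$ a \emph{sweep from $x_1$} if $a_j\in P_{A_j}x_j$,
$c_j\in P_{A_j}y_j$ and $Y_j(\sigma)=0$ for all $j$, and $X_j(\sigma)=0$ for
$j\ne1$. With these projections $T_{j,j+1}$ sends $x_{j+1}$ to
$a_{j+1}-\lambda w_j$, so
\[
 Tx=\{x-X_1(\sigma):\sigma\mbox{ is a sweep from }x\}.
\]
Sweeps from a bounded set are bounded, and limits of sweeps are sweeps. A
\emph{cycle} is a sweep with $X_1(\sigma)=0$. It is infeasible if $x_1$ is. Every
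solution of the linear system $X=Y=0$ satisfies
\begin{subequations}\label{e:I}
\begin{gather}
 a_{j+1}-a_j=u_j+\lambda w_j,\label{e:I1}\\
 c_j-a_j=u_j-u_{j+1}-(1-\lambda)w_j,\label{e:I2}\\
 \textstyle\sum_j(u_j+\lambda w_j)=0.\label{e:I3}
\end{gather}
\end{subequations}

\begin{definition}
A fixed point has \emph{unique projections} if there is only one sweep from it.
A cycle, and its fixed point, have \emph{modulus at most $L$} if each $P_{A_j}$
is single-valued and $L$-Lipschitz on a ball around $x_j$ and on a ball around
$y_j$.
\end{definition}

\begin{lemma}\label{l:cycle}
Let $\sigma$ be a cycle, $g_j=a_{j+1}-a_j$ and $G=\max_j|g_j|$. Then
\begin{equation}\label{e:ineq}
 |u_j|-|u_{j+1}|\le(1-\lambda)|w_j|,\qquad |u_j|,|w_j|\le 2G/(1-\lambda).
\end{equation}
If $\sigma$ is infeasible, then $G>0$ and some $u_j$ is nonzero.
\end{lemma}
\begin{proof}
The first inequality follows from
$|u_j|\le|x_j-c_j|=|u_{j+1}+(1-\lambda)w_j|$. The second follows, on taking
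maxima over $j$, from $|w_j|\le|y_j-a_j|=|g_j-u_{j+1}|$ and
$|u_j|\le G+\lambda|w_j|$. If all $u_j$ vanish, as they do when $G=0$, then
$|w_j|\le|g_j|=\lambda|w_j|$. So all $g_j$ vanish and $x_1=a_1=\dots=a_m$ is
feasible.
\end{proof}

Now fix $\bar\theta$ and an infeasible cycle $\bar\sigma=(a_j,u_j,c_j,w_j)_j$ of
$T^{\bar\theta}$, of finite modulus in the rigid case. Put
$\bar A_j=A_j^{\bar\theta}$ and
$\Psi^\theta_j=\Phi_j^\theta\circ(\Phi_j^{\bar\theta})^{-1}$, and use local
coordinates on $\Theta$. To each of the $2m$ contacts of $\bar\sigma$ we attach a
linear \emph{coordinate} $\E\times\E\to\E$ and a Lipschitz local right inverse of
it, the \emph{chart}.
\begin{itemize}
\item For deformations let $s=1-\lambda/2$. The coordinate of a pair $(a,u)$ is
$2a+su$, and the chart is the map $\chi_s$ of Lemma \ref{l:contact} for
$\bar A_j$.
\item For rigid placements write $P=P_{\bar A_j}$. Near $(a_j,u_j)$ the
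coordinate is $a+u$ and the chart is $x\mapsto(Px,x-Px)$. Near $(c_j,w_j)$ the
coordinate is $c+(1-\lambda)w$ and the chart is
$(1-\lambda)y+\lambda Py\mapsto(Py,y-Py)$. This is well defined because near
$y_j$ the map $(1-\lambda)\Id+\lambda P$ is Lipschitz and strongly monotone,
hence bi-Lipschitz and open.
\end{itemize}
Let $\zeta=(\zeta_j,\zeta_j')_j\in\E^{2m}$ collect the coordinates, $\zeta_j$ for
$(a_j,u_j)$ and $\zeta_j'$ for $(c_j,w_j)$. Applying the charts and then the maps
$(\Psi_j^\theta)_*$ gives a tuple $\sigma(\zeta,\theta)\in\E^{4m}$. Define
\[
 F(\zeta,\theta)=(X,Y)(\sigma(\zeta,\theta))\in\E^{2m}.
\]
Suppose $\sigma$ is a sweep of $T^\theta$ with $(\sigma,\theta)$ near
$(\bar\sigma,\bar\theta)$. The preimages of its contacts under the
$(\Psi^\theta_j)_*$ lie in the ranges of the charts. This is clear for rigid
motions. For deformations it follows from Lemma \ref{l:contact}(ii), since
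$\|D\Psi_j^\theta\|_\infty\to1$ and $\|D^2\Psi_j^\theta\|_\infty\to0$ as
$\theta\to\bar\theta$. Thus
\begin{equation}\label{e:cover}
 \sigma=\sigma(\zeta,\theta),\quad\mbox{with $\zeta$ depending continuously on }
 (\sigma,\theta).
\end{equation}
In particular $\bar\sigma$ corresponds to a zero $\bar q$ of $F$.

Suppose $F$ fails to be nondegenerate along a subspace $V$ of dimension $2mn$.
Then there are $q_k,q_k'\to\bar q$ with $0\neq q_k-q_k'\in V$ and
$F(q_k)-F(q_k')=o(|q_k-q_k'|)$. Divide all differences by $|q_k-q_k'|$ and pass
to a subsequence. We obtain a unit vector $(\dot\zeta,\dot\theta)\in V$, and
limits $(\alpha_j,\beta_j)$ and $(\gamma_j,\eta_j)$ of the difference quotients
of the charts, with coordinates $\dot\zeta_j$ and $\dot\zeta_j'$. Let $\psi_j$ be
the derivative of $\Psi_j^\theta$ at $\bar\theta$ in the direction $\dot\theta$.
Since $(\Psi_j^\theta)_*(a,u)$ is smooth in $(\theta,a,u)$, the vectors
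\begin{equation}\label{e:dot}
\begin{aligned}
 \dot a_j&=\alpha_j+\psi_j(a_j),&\dot u_j&=\beta_j-D\psi_j(a_j)^\top u_j,\\
 \dot c_j&=\gamma_j+\psi_j(c_j),&\dot w_j&=\eta_j-D\psi_j(c_j)^\top w_j
\end{aligned}
\end{equation}
solve $X=Y=0$, and hence satisfy \eqref{e:I}. To prove nondegeneracy it suffices
to show that these relations force $(\dot\zeta,\dot\theta)=0$.

\begin{proposition}[deformations]\label{p:def}
In the family of deformations, $F$ is nondegenerate along a subspace $V$ on which
$\zeta_1,\dots,\zeta_m$ vanish. If $i$ is an index such that
$(c_i,w_i)\ne(a_i,tu_i)$ for all $t>0$, then $V$ can be chosen so that $\zeta_i'$
vanishes on it too.
\end{proposition}
\begin{proof}
If $l$ is affine with $l(a)=0$ and $l(c)=1$, the fields $e^{-|x|^2}l(x)^2p(x)$,
$p$ affine, vanish to first order at $a$ and have arbitrary value and derivative
at $c$. So the values and derivatives of
$\psi_j=\dot\theta_j\circ(\Phi^{\bar\theta}_j)^{-1}$ at two distinct points can
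be prescribed, with $\dot\theta_j$ depending linearly on the data.

Put $\rho_j=|u_{j+1}|-\ip{\hat u_j}{u_{j+1}}\ge0$. Suppose an index $i$ is given
and $a_i=c_i$. Then $(1-\lambda)w_i=u_i-u_{i+1}$, so $u_{i+1}$ is not a
nonpositive multiple of $u_i$. Either $u_{i+1}\notin\R u_i$, or $u_{i+1}\neq0$
and $\rho_i=0$. In both cases there is $e\in\E$ with $\ip e{u_{i+1}}=1$ and
$\rho_i\ip e{u_i}=0$.

We parametrize $V$ by vectors $v,b_2,\dots,b_m,d_1,\dots,d_m\in\E$, with $b_1=0$.
For every $j$ set $\dot\zeta_j=0$ and $\psi_j(a_j)=b_j$. The remaining data
depend on the type of $j$.
\begin{enumerate}[1.]
\item If $a_j\ne c_j$: $\dot\zeta_j'=0$, $\psi_j(c_j)=b_j+d_j$,
$D\psi_j(a_j)^\top=-v\hat u_j^\top$, $D\psi_j(c_j)^\top=-v\hat w_j^\top$.
\item If $a_j=c_j$ and $j\ne i$ (or no $i$ is given): $\dot\zeta_j'=d_j$,
$D\psi_j(a_j)^\top=-v\hat u_j^\top$.
\item If $a_j=c_j$ and $j=i$: $\dot\zeta_i'=0$,
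$D\psi_i(a_i)^\top=-v\hat u_i^\top-d_ie^\top$.
\end{enumerate}
Assume that \eqref{e:dot} satisfies \eqref{e:I}. The charts are Lipschitz, so
$\alpha_j=\beta_j=0$ for all $j$, and $\gamma_j=\eta_j=0$ for types 1 and 3. Thus
$\dot u_j=|u_j|v$ for types 1 and 2. For type 3, \eqref{e:I2} reads
\[
 0=-D\psi_i(a_i)^\top u_{i+1}-|u_{i+1}|v=d_i-\rho_iv ,
\]
and so $\dot u_i=|u_i|v+\rho_i\ip e{u_i}v=|u_i|v$ as well. We claim that
\begin{equation}\label{e:key}
 (1-\lambda)\ip{\dot w_j}v\ge(|u_j|-|u_{j+1}|)\,|v|^2\qquad(j=1,\dots,m).
\end{equation}
For type 1 this follows from $\dot w_j=|w_j|v$ and \eqref{e:ineq}. For types 2
and 3, \eqref{e:I2} gives
\[
 (1-\lambda)\dot w_j=(|u_j|-|u_{j+1}|)v-\gamma_j ,
\]
which settles type 3. For type 2 we also have
$(1-\lambda)\dot w_j=(1-\lambda)\eta_j+\ip{\hat u_j}{u_j-u_{j+1}}v$. Comparing
the two expressions and using \eqref{e:mono} with $r=s$ yields
\begin{equation}\label{e:gamma}
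 \gamma_j+(1-\lambda)\eta_j=-\rho_jv,\qquad
 \Big(1-\frac{1-\lambda}{s}\Big)|\gamma_j|^2\le-\rho_j\ip{\gamma_j}v .
\end{equation}
As $s>1-\lambda$, we get $\ip{\gamma_j}v\le0$, and \eqref{e:key} follows.

The right-hand sides of \eqref{e:key} sum to zero. Hence \eqref{e:I3} gives
\[
 0=\sum_j\ip{\dot u_j+\lambda\dot w_j}v\ge|v|^2\sum_j|u_j| ,
\]
and $v=0$ by Lemma \ref{l:cycle}. Then $\gamma_j=\eta_j=0$ for all $j$ by
\eqref{e:gamma}, so $d_j=0$ for types 2 and 3, and all $\dot u_j,\dot w_j$
vanish. Now \eqref{e:I2} gives $d_j=0$ for type 1, and \eqref{e:I1} gives
$b_j=b_1=0$. All parameters vanish. Applied to $(\dot\zeta,\dot\theta)=0$, the
same computation shows that the parametrization is injective, so $\dim V=2mn$.
\end{proof}

\begin{proposition}[rigid motions]\label{p:rigid}
There is $\delta>0$, depending only on $\lambda$ and $m$, such that in the rigid
family $F$ is nondegenerate along some subspace whenever $\bar\sigma$ has modulus
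at most $1+\delta$.
\end{proposition}
\begin{proof}
Let $\varepsilon\in(0,1)$, to be chosen, and $\delta=\varepsilon^2$. Constants
$C$ depend only on $\lambda$ and $m$. Let $g_j$ and $G$ be as in Lemma
\ref{l:cycle}. We parametrize $V$ by
$v,b_2,\dots,b_m,\dot\zeta_1,\dots,\dot\zeta_m\in\E$, with $b_1=0$ and
\[
 \dot\zeta_j'=v,\qquad\psi_j(x)=b_j+\Omega_j(x-a_j),\qquad
 \Omega_j=\varepsilon G^{-2}(vg_j^\top-g_jv^\top).
\]
Then $\dim V=2mn$. Assume that \eqref{e:dot} satisfies \eqref{e:I}, and put
$r_j=(\Omega_{j+1}-\Omega_j)u_{j+1}$. The condition $\dot\zeta'_j=v$ and the
identities \eqref{e:I2} and \eqref{e:I3} become
\begin{equation}\label{e:rig}
 \gamma_j=v-(1-\lambda)\eta_j,\quad
 \alpha_j=v+\beta_{j+1}-\beta_j+r_j,\quad
 \sum_j(\beta_j+\lambda\eta_j)=-\sum_j\Omega_jg_j .
\end{equation}
By \eqref{e:ineq}, $|r_j|,|\Omega_jg_j|\le C\varepsilon|v|$. Define $S\ge0$ and
$\tau$ by
\[
 S^2=\tfrac12\sum_j|\beta_{j+1}-\beta_j|^2+\lambda(1-\lambda)\sum_j|\eta_j|^2,
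 \qquad\tau=S+\varepsilon|v|.
\]
By \eqref{e:rig}, the vectors $\eta_j$, $\beta_j$, $\alpha_j-v$ and $\gamma_j-v$
have norm at most $C\tau$.

Any two points $(a,u),(a',u')$ of $\N_1(\bar A_j)$ satisfy
$2\ip u{a'-a}\le|a-a'|^2$ and $2\ip{u'}{a-a'}\le|a-a'|^2$. In the limit this
gives $\ip{\alpha_j}{u_j}=\ip{\gamma_j}{w_j}=0$. Hence
\[
 |\ip v{g_j}|=|\ip{v-\alpha_j}{u_j}+\lambda\ip{v-\gamma_j}{w_j}|\le CG\tau,
\]
and therefore
\[
 \sum_j\ip v{\Omega_jg_j}
 =\varepsilon G^{-2}\sum_j\big(|v|^2|g_j|^2-\ip v{g_j}^2\big)
 \ge\varepsilon|v|^2-C\varepsilon\tau^2 .
\]
Lemma \ref{l:proj}(i) gives $\ip{\alpha_j}{\beta_j}\ge-\delta|\alpha_j|^2$ and
$\ip{\gamma_j}{\eta_j}\ge-\delta|\gamma_j|^2$. Together with \eqref{e:rig},
\[
 -C\delta(|v|^2+\tau^2)
 \le\sum_j\big(\ip{\alpha_j}{\beta_j}+\lambda\ip{\gamma_j}{\eta_j}\big)
 =-\sum_j\ip v{\Omega_jg_j}-S^2+\sum_j\ip{r_j}{\beta_j}.
\]
Put $K=(S^2+\varepsilon|v|^2)^{1/2}$, so that $\tau\le2K$ and
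$|v|\le K/\sqrt\varepsilon$. The last two displays give
\[
 K^2\le C\big(\varepsilon\tau^2+\varepsilon|v|\tau+\varepsilon^2|v|^2\big)
 \le 7C\sqrt\varepsilon\,K^2 .
\]
Choose $\varepsilon$ with $7C\sqrt\varepsilon<1$. Then $K=0$, so $v$ and all
$\alpha_j,\beta_j,\gamma_j,\eta_j$ vanish. Finally
$\dot\zeta_j=\alpha_j+\beta_j=0$, and $b_j=0$ by \eqref{e:I1}.
\end{proof}

\subsection{Error bounds and hyperbolicity}
We use the following \emph{localization} repeatedly. To show that a set of pairs
$(\sigma,\theta)$ projects to a null subset of $\Theta$, it is enough to show
this for a relative neighborhood of each of its points, since countably many such
neighborhoods cover the set.

\begin{theorem}[generic error bound]\label{t:eb}
Let $A_1,\dots,A_m$ be nonempty closed sets. For almost every deformation
$\theta$ and every infeasible fixed point $\bar x$ of $T^\theta$, there is
$\kappa\ge1$ such that
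\begin{equation}\label{e:eb}
 |x-\bar x|\le\kappa\dist(x,T^\theta x)\quad\mbox{for all $x$ near $\bar x$}.
\end{equation}
For almost every rigid placement, the same holds at every infeasible fixed point
of modulus at most $1+\delta$, with $\delta$ from Proposition \ref{p:rigid}.
\end{theorem}
\begin{proof}
Combine Proposition \ref{p:def} or \ref{p:rigid} with Lemma \ref{l:sard}(iii),
\eqref{e:cover} and localization. For almost every $\theta$, every infeasible
cycle $\sigma$ (of modulus at most $1+\delta$ in the rigid case) then has a
constant $C$ with
\begin{equation}\label{e:sweep}
 |\sigma'-\sigma|\le C|X_1(\sigma')|
 \quad\mbox{for all sweeps $\sigma'$ of $T^\theta$ near $\sigma$}.
\end{equation}
If \eqref{e:eb} fails for such a $\theta$, there are sweeps $\sigma_k$ from
points $z_k\to\bar x$ with $k|X_1(\sigma_k)|<|z_k-\bar x|$. A subsequence
converges to a cycle $\sigma$ from $\bar x$. In the rigid case $\sigma$ is the
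only sweep from $\bar x$, so it has the required modulus. This contradicts
\eqref{e:sweep}.
\end{proof}

\begin{remark}
If $A$ has reach at least $R$, then $P_A$ is $R/(R-r)$-Lipschitz within distance
$r<R$ of $A$ \cite[Theorem 4.8(8)]{Fed}. By \eqref{e:ineq}, the rigid statement
therefore covers all infeasible cycles whose gap $G$ is at most a fixed fraction
of the smallest reach. The fraction depends only on $\lambda$ and $m$.
\end{remark}

\begin{corollary}[compact sets]
Let the $A_j$ be compact. For almost every deformation with
$\bigcap_jA_j^\theta=\emptyset$, the set $\Fix T^\theta$ is finite. If it is
nonempty, there is $\kappa$ with
$\dist(x,\Fix T^\theta)\le\kappa\dist(x,T^\theta x)$ for all $x\in\E$.
\end{corollary}
\begin{proof}
Since $a_{j+1}-\lambda w_j=\lambda x_{j+1}+(1-2\lambda)a_{j+1}+\lambda c_j$, we
have $\dist(x,T^\theta x)\ge(1-\lambda^m)|x|-C$. The left side is lower
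semicontinuous, so $\Fix T^\theta$ is compact, and it is discrete by
\eqref{e:eb}. The bound holds near $\Fix T^\theta$ and for large $|x|$. On the
remaining compact set $\dist(x,T^\theta x)$ has a positive minimum.
\end{proof}

\begin{theorem}[generic hyperbolicity]\label{t:hyp}
Let $A_1,\dots,A_m$ be nonempty closed sets. For almost every deformation
$\theta$ and every infeasible fixed point $\bar x$ of $T^\theta$ with unique
projections, there is a matrix $M$ with no eigenvalue on the unit circle such that
\begin{equation}\label{e:diff}
 \sup_{x^+\in T^\theta x}|x^+-\bar x-M(x-\bar x)|=o(|x-\bar x|)
 \quad\mbox{as }x\to\bar x .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: for almost every $\theta$, all contacts of all infeasible cycles
are smooth.} Work near a pair $(\bar\sigma,\bar\theta)$ as in Section
\ref{s:cycle}. By Lemma \ref{l:contact}(iii), a nonsmooth contact of a nearby
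cycle has its coordinate in a fixed null subset of $\E$. Proposition \ref{p:def},
Lemma \ref{l:sard}(ii) and localization therefore prove the claim for the
contacts $(a_j,u_j)$. Next consider the pairs $(\sigma,\theta)$ for which
$(a_i,u_i)$ is smooth and $(c_i,w_i)$ is not. By Lemma \ref{l:contact}(iii),
$(c_i,w_i)\ne(a_i,tu_i)$ for all $t>0$. So the second part of Proposition
\ref{p:def} applies at each such pair, and these pairs also project to a null set.

\emph{Step 2: the derivative.} Suppose the $2m$ pairs in a tuple $\sigma$ are
smooth contacts. If $(\alpha,\beta)\mapsto\alpha+\beta$ is injective on the space
$\Ls$ of a contact, then $\alpha+\beta\mapsto\alpha$ is a linear map on $\E$.
Call it $Q_j$ for $(a_j,u_j)$ and $Q_j'$ for $(c_j,w_j)$. If all these maps exist,
put
\[
 M=M_1\cdots M_m,\qquad M_j=Q_{j+1}-\lambda(\Id-Q_j')(2Q_{j+1}-\Id).
\]
Call $\sigma$ \emph{good} if $M$ exists and has no eigenvalue on the unit circle,
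and \emph{bad} otherwise.

Let $\sigma$ be a good cycle from a point $\bar x$ with unique projections. If
$x\to x_j$ and $a\in P_{A_j^\theta}x$, then $a\to a_j$, so
$p=(a-a_j,x-a-u_j)$ is at distance $o(|p|)$ from $\Ls$. The two components of $p$
sum to $x-x_j$. Hence $|p|=O(|x-x_j|)$ and $a-a_j=Q_j(x-x_j)+o(|x-x_j|)$. The
same holds at $y_j$ with $Q_j'$, and composition gives \eqref{e:diff}.

\emph{Step 3: for almost every $\theta$, no infeasible cycle is bad.} Work near
$(\bar\sigma,\bar\theta)$, with $O$ and $Z$ from Lemma \ref{l:sard}, and let $O'$
be a smaller ball around $\bar q$ with closure in $O$. For
$I\subset\{1,\dots,m\}$ and $f\in\mathbb Q^n$, let $B$ be the set of
$q\in Z\cap O'$ such that $\sigma(q)$ is bad, $a_j=c_j$ exactly for $j\in I$, and
$f$ is not orthogonal to any nonzero $u_j$ or $w_j$. Here and below
$a_j,u_j,c_j,w_j$ denote the entries of $\sigma(q)$. These countably many Borel
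sets cover the bad points of $Z\cap O'$. By localization it suffices to prove
$\Hs^\nu(B)=0$.

The points $a_j^0=(\Phi_j^\theta)^{-1}(a_j)$ and
$c_j^0=(\Phi_j^\theta)^{-1}(c_j)$ are Lipschitz functions of $\zeta$ alone.
Define $\varphi(\zeta)\in\mathcal V^m$ by
\[
 \varphi_j(x)=\begin{cases}e^{-|x|^2}|x-a_j^0|^2f,&j\in I,\\
 e^{-|x|^2}|x-a_j^0|^2|x-c_j^0|^2f,&j\notin I,\end{cases}
\]
and consider the locally Lipschitz flow
$\mathcal S_t(\zeta,\theta)=(\zeta,\theta+t\varphi(\zeta))$. The field
$\varphi_j$ vanishes to first order at $a_j^0$ and $c_j^0$ when $q\in B$. So
there is $t_0>0$ such that $\sigma(\mathcal S_tq)=\sigma(q)$ and
$\mathcal S_tq\in Z$ for $q\in B$ and $|t|<t_0$. The flow changes only the
curvature of the sets at the contacts.

We claim that, for $q\in B$, only finitely many $t$ satisfy $\mathcal S_tq\in B$.
Consider the contact $(a_j,u_j)$, with space $\Ls$ at $t=0$. The argument for
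$(c_j,w_j)$ is the same. Write $\Phi=\Phi_j^\theta$. The relation
$(a,u)=(\Phi+t\varphi_j)_*(a^0,u^0)$ means that
$a=(\Phi+t\varphi_j)(a^0)$ and $(D\Phi+tD\varphi_j)(a^0)^\top u=u^0$.
Differentiating it at $a^0_j$, with $\varphi_j$ fixed, shows that the space at
time $t$ is
\[
 \{(\alpha,\beta+tH\alpha):(\alpha,\beta)\in\Ls\},\qquad
 H=-D\Phi(a_j^0)^{-\top}\,\nabla^2\ip{u_j}{\varphi_j}(a_j^0)\,D\Phi(a_j^0)^{-1}.
\]
If $u_j=0$, then $Q_j(t)=\Id$ for all $t$. If $u_j\neq0$, the Hessian is a
positive multiple of $\ip{u_j}f\Id$, so $H$ is definite. By \eqref{e:mono} there
are $c,C>0$ such that
\[
 \ip\alpha{\alpha+\beta+tH\alpha}\ge(c|t|-C)|\alpha|^2\quad\mbox{on }\Ls
\]
for all $t$ of the sign that makes $tH$ positive. So the formula defining
$Q_j(t)$ makes sense for large $|t|$ of this sign, and $Q_j(t)\to0$ there. Its
entries are rational functions of $t$. Hence it makes sense for all but finitely
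many real $t$, and $Q_j(t)\to0$ as $t\to+\infty$ whichever the sign was.

Consequently $M_j(t)$ tends to $\lambda\Id$ or $0$ if $u_{j+1}\ne0$, and to
$(1-\lambda)\Id$ or $\Id$ otherwise. By Lemma \ref{l:cycle} we may take $O'$ so
small that some $u_j$ is nonzero throughout $O'$. Then $M(t)\to\mu\Id$ with
$0\le\mu\le\lambda$. So the rational function $\det(\Id-M(t)\otimes M(t))$ is not
identically zero. It vanishes whenever $M(t)$ has an eigenvalue $z$ with $|z|=1$,
because $z\bar z$ is then an eigenvalue of $M(t)\otimes M(t)$. This proves the
claim.

By the claim, each point of $Z$ lies in $\mathcal S_tB$ for only finitely many
$t$. Since $\Hs^\nu(Z)<\infty$, Fubini's theorem gives
$\int_{-t_0}^{t_0}\Hs^\nu(\mathcal S_tB)\,dt=0$. Thus $\mathcal S_tB$ is null for
some $t$, and so is its Lipschitz image $B=\mathcal S_{-t}\mathcal S_tB$.
\end{proof}

\section{Quantitative convergence in general position}\label{s:quant}
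Two estimates remain to be recorded. The first is the usual inequality for
compositions of firmly nonexpansive maps, as in \cite{DJL}. The second, and its
use at feasible points below, follow the standard approach to consistent problems
(see \cite{DP}).

\begin{lemma}[descent]\label{l:descent}
Let $\bar x$ be a fixed point of $T$ of modulus at most $1$. For $x$ near
$\bar x$, $Tx$ is a single point and
\begin{equation}\label{e:av}
 |Tx-\bar x|^2\le|x-\bar x|^2-\tfrac1m|x-Tx|^2 .
\end{equation}
If $\bar x$ is feasible, there is $c>0$ such that, for all $x$ and all
$z\in\bigcap_jA_j$ near $\bar x$,
\begin{equation}\label{e:fej}
 |Tx-z|^2\le|x-z|^2-c\sum_j\dist(x,A_j)^2 .
\end{equation}
For convex sets these inequalities hold globally.
\end{lemma}
\begin{proof}
By Lemma \ref{l:proj}(i), the projectors are firmly nonexpansive near the points
of the cycle. Hence so is
$T_{j,j+1}=\frac12\big(\Id+(\lambda R_{A_j}+(1-\lambda)\Id)R_{A_{j+1}}\big)$.
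Adding the $m$ resulting inequalities and applying Cauchy--Schwarz gives
\eqref{e:av}.

For \eqref{e:fej}, consider the sweep from $x$. We have
$\ip{u_{j+1}}{x_{j+1}-z}\ge|u_{j+1}|^2$ and $\ip{w_j}{y_j-z}\ge|w_j|^2$, with
$y_j=x_{j+1}-2u_{j+1}$. As $T_{j,j+1}x_{j+1}=x_{j+1}-u_{j+1}-\lambda w_j$,
expanding the square gives
\[
 |T_{j,j+1}x_{j+1}-z|^2\le|x_{j+1}-z|^2-|u_{j+1}+\lambda w_j|^2
 -2\lambda(1-\lambda)|w_j|^2 .
\]
The total decrease is thus at least a constant times
$\sum_j(|u_j|^2+|w_j|^2)$. Finally,
$\dist(x,A_j)\le|x-a_j|\le\sum_i(|u_i|+|w_i|)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[generic local linear convergence]\label{t:main}
Let $A_1,\dots,A_m$ be nonempty closed subsets of $\E$, and let
$\lambda\in(0,1)$.
\begin{enumerate}[(i)]
\item For almost every rigid placement $\theta$, the following holds at every
fixed point $\bar x$ of $T^\theta$ of modulus at most $1$. There is $\kappa\ge1$
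with
\begin{equation}\label{e:msr}
 \dist(x,\Fix T^\theta)\le\kappa\dist(x,T^\theta x)
 \quad\mbox{for all $x$ near $\bar x$},
\end{equation}
and every orbit starting near $\bar x$ converges R-linearly to a fixed point. If
$\bar x$ is infeasible, then
\[
 |x^{(k+1)}-\bar x|\le\sqrt{1-\tfrac1{m\kappa^2}}\;|x^{(k)}-\bar x|.
\]
\item For almost every deformation $\theta$, \eqref{e:msr} holds at every
infeasible fixed point $\bar x$ of $T^\theta$. If $\bar x$ has unique projections,
it has a neighborhood $W$ such that every orbit that remains in $W$ converges
R-linearly to $\bar x$. Moreover, the spectral radius $\varrho$ of the derivative
$M$ in \eqref{e:diff} satisfies one of the following.
\begin{itemize}
\item $\varrho<1$, and every orbit starting near $\bar x$ satisfies
$\limsup_k|x^{(k)}-\bar x|^{1/k}\le\varrho$.
\item $\varrho>1$, and there are points arbitrarily near $\bar x$ from which
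every orbit leaves $W$.
\end{itemize}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i). For infeasible $\bar x$, combine \eqref{e:eb} and \eqref{e:av}.

For feasible $\bar x$ we discard one more null set. Call $A_j\cap B$ a
\emph{piece} of $A_j$ if it is nonempty and convex and $B$ is a closed ball with
rational center and radius. Fix a piece of each set and the rotational parts of
$\theta$, and let $C_j$ be the rotated pieces. The mapping
$x\mapsto\prod_j(x-C_j)$ has a closed convex graph, and the preimage of
$b\in\E^m$ is $\bigcap_j(C_j+b_j)$. Its range is convex, so almost every $b$ in
the range is an interior point. By the Robinson--Ursescu theorem
\cite[Theorem 9.48]{RW}, a mapping with closed convex graph is metrically regular
over interior points of its range. For such $b$, therefore,
\begin{equation}\label{e:lr}
 \dist\Big(x,\bigcap_j(C_j+b_j)\Big)^2\le C\sum_j\dist(x,C_j+b_j)^2
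\end{equation}
near each point of the intersection. By Fubini's theorem, for almost every
$\theta$ this holds for all of the countably many choices of pieces.

Let $\bar x\in A_\cap:=\bigcap_jA_j^\theta$ have modulus at most $1$. On a small
ball around $\bar x$, the set $A_j^\theta$ is the fixed point set of a
nonexpansive map, so it is convex there. Near $\bar x$ it thus coincides with a
placed piece, and \eqref{e:lr} gives
$\dist(x,A_\cap)^2\le C\sum_j\dist(x,A_j^\theta)^2$. Taking
$z\in P_{A_\cap}x$ in \eqref{e:fej}, we find $\mu<1$ such that, near $\bar x$,
\[
 \dist(T^\theta x,A_\cap)\le\mu\dist(x,A_\cap),\qquad
 |T^\theta x-x|\le2\dist(x,A_\cap).
\]
The first inequality gives $(1-\mu)\dist(x,A_\cap)\le|x-T^\theta x|$, and hence
\eqref{e:msr}. By \eqref{e:av}, an orbit starting near $\bar x$ stays near
$\bar x$. Its steps are therefore $O(\mu^k)$, and it converges R-linearly to a
point of $A_\cap\subset\Fix T^\theta$.

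Part (ii). The first statement follows from Theorem \ref{t:eb}. The rest is the
classical cone argument, applied to Theorem \ref{t:hyp}. Translate so that
$\bar x=0$, and split $x=x_s+x_u$ along the stable and unstable subspaces of $M$.
Choose a norm with $\|x\|=\max(\|x_s\|,\|x_u\|)$, $\|Mx_s\|\le\mu\|x_s\|$ and
$\|Mx_u\|\ge\mu'\|x_u\|$, where $\mu<1<\mu'$. Take $\varepsilon>0$ with
$\mu+\varepsilon<1<\mu'-\varepsilon$, and a ball $W$ of this norm on which the
error in \eqref{e:diff} is at most $\varepsilon\|x\|$. If $x\in W$ and
$\|x_u\|>\|x_s\|$, then every $x^+\in T^\theta x$ satisfies
\[
 \|x_u^+\|\ge(\mu'-\varepsilon)\|x\|>(\mu+\varepsilon)\|x\|\ge\|x_s^+\| .
\]
By induction, every orbit from $x$ leaves $W$. An orbit that remains in $W$ thus
has $\|x_u^{(k)}\|\le\|x^{(k)}_s\|$ for all $k$, and so
$\|x^{(k+1)}\|=\|x_s^{(k+1)}\|\le(\mu+\varepsilon)\|x^{(k)}\|$. If $\varrho>1$,
points with $\|x_u\|>\|x_s\|$ exist arbitrarily near $0$. If $\varrho<1$, then
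$x_u=0$ for all $x$, the ball $W$ is invariant, and $\mu+\varepsilon$ can be
taken arbitrarily close to $\varrho$.
\end{proof}

\begin{remark}[comparison with the theorem of Dinh, Jansen and Luke]
Hypothesis (b) of \cite[Theorem 3]{DJL} provides sets $\Lambda_j$ on which
\eqref{e:sr} holds, with constants less than $1$, such that $R_{A_{j+1}}$ and
$T_{j,j+1}$ map $\Lambda_{j+1}$ into $\Lambda_j$. That theorem concerns the fixed
points in $\Lambda_1$. Their cycles satisfy $x_j,y_j\in\Lambda_j$ for all $j$, so
they have modulus at most $1$ by Lemma \ref{l:proj}(ii). For almost every rigid
placement, Theorem \ref{t:main}(i) therefore gives linear convergence near all of
them, without hypothesis (c) and without any condition linking the gauge to the
constants in (b). Part (ii) reaches fixed points that (b) excludes, for example
those whose cycle projects onto a circle from inside, where the projector is
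expansive.
\end{remark}

For convex sets no hypothesis at all remains. The first step of the proof is a
known fact of integral geometry (compare \cite[Section 6.5]{SW}).

\begin{corollary}[the convex case]\label{c:convex}
Let $A_1,\dots,A_m$ be nonempty closed convex sets, not necessarily bounded. For
almost every rigid placement, every orbit of $T^\theta$ converges R-linearly to a
fixed point. If the placed sets have no common point, the fixed point is unique.
\end{corollary}
\begin{proof}
We first show that for closed convex cones $K,K'$ and almost every rotation $Q$,
\begin{equation}\label{e:cones}
 K\cap QK'=\{0\}\quad\mbox{or}\quad K-QK'=\E .
\end{equation}
Let $\mathcal F(K)$ be the set of orthonormal pairs $(d,p)\in K\times K^\circ$,
where $K^\circ$ is the polar cone. If \eqref{e:cones} fails, there is
$(d,p)\in\mathcal F(K)$ with $(d,-p)\in\mathcal F(QK')$. This is impossible for
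$n=1$. For $n\ge2$, $\mathcal F(K)$ is the image of
$\{x:|x|^2=2,\ \dist(x,K)^2=1\}$ under $x\mapsto(P_Kx,x-P_Kx)$. The gradients
$2x$ and $2(x-P_Kx)$ are independent on this set, so it is empty or a compact
$C^1$ manifold of dimension $n-2$. Hence $\mathcal F(K)\times\mathcal F(K')$ is
covered by $O(r^{4-2n})$ balls of radius $r$. The rotations that take a given
orthonormal pair to within $O(r)$ of another have measure $O(r^{2n-3})$. Letting
$r\to0$ proves \eqref{e:cones}.

Next we show that $T^\theta$ has a fixed point. Let $K_j$ be the recession cone
of $A_j^\theta$. By Fubini's theorem, for almost every $\theta$ the alternative
\eqref{e:cones} holds for each of the pairs $\bigcap_{i<j}K_i$ and $K_j$. If
$\bigcap_jK_j\ne\{0\}$, then $\bigcap_{i<j}K_i-K_j=\E$ for all $j\ge2$. By
induction on $j$ the sets have a common point, which is fixed. Now let
$\bigcap_jK_j=\{0\}$ and suppose $\Fix T^\theta=\emptyset$. As $T^\theta$ is
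nonexpansive, $z_t=tT^\theta z_t$ has a solution for each $t\in(0,1)$, and
$|z_t|\to\infty$ as $t\uparrow1$. Along a sequence, $z_t/|z_t|$ converges to a
unit vector $d$. The convex sets $A_j^\theta/|z_t|$ converge to $K_j$, so their
projectors converge locally uniformly. Hence $d$ is a fixed point of the mapping
\eqref{e:T} for the cones $K_j$. Then \eqref{e:fej} with $z=0$ gives
$d\in\bigcap_jK_j$, a contradiction.

By the global form of \eqref{e:av}, every orbit is Fej\'er monotone with respect
to $\Fix T^\theta$ and its steps tend to zero, so it converges to a fixed point.
Theorem \ref{t:main}(i) gives the rate. In the inconsistent case $\Fix T^\theta$
is convex, and discrete by \eqref{e:eb}, so it is a singleton.
\end{proof}

\begin{remark}[translations do not suffice]
In $\R^2$ let $A_1=\{(s,t):t\le0\}$ and $A_2=\{(s,t):t\ge h+s^4\}$, $h>0$. Up to
a common shift, all disjoint translates of these sets have this form. There is a
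cycle with $a_1=c_1=0$, $a_2=c_2=(0,h)$ and
$\bar x=u_1=-u_2=\big(0,\frac{1-\lambda}{1+\lambda}h\big)$. At its four points
$x_j,y_j$, the derivative of the projector is the projection onto the horizontal
axis. So $|x-Tx|=o(|s|)$ for $x=\bar x+(s,0)$.

On the other hand, all fixed points lie on the vertical axis. Indeed, in a cycle
off this axis $u_1,w_1$ are vertical, while $u_2,w_2$ are zero or have horizontal
components of one strict sign. Then \eqref{e:I3} gives $u_2=w_2=0$, and
\eqref{e:I1} gives $a_1=a_2$, which is impossible. Hence \eqref{e:msr} fails for
every $h>0$.
\end{remark}

\begin{remark}[the value $\lambda=1$]
Theorem \ref{t:main} is false for $\lambda=1$. If all sets are singletons, then
$T^\theta=\Id$ for every $\theta$, which contradicts (ii). For (i), let
$A_1=\{(s,t):s\ge0,\ t\ge s^{3/2}\}$ and $A_2=\{p\}$, with both coordinates of
$p$ negative. This describes an open set of rigid placements. Here
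$Tx=u+P_{A_1}(p-u)$ with $u=x-P_{A_1}x$. Near $(0,-\tau)$, for small $\tau>0$,
this is $Tx=x-P_{A_1}x$, and the nearby fixed points are the points with $s\le0$.
For $x=(s,-\tau)$ with $s>0$ we have $P_{A_1}x=(r,r^{3/2})$, where
$s-r=\frac32r^{1/2}(\tau+r^{3/2})$. So $|x-Tx|=O(s^2)$, whereas
$\dist(x,\Fix T)=s$.
\end{remark}

\begin{remark}[unique projections]
Uniqueness of the projections, which (b) implies and which Theorem
\ref{t:main}(ii) assumes for the convergence statement, is not itself generic.
Take $n=1$, $\lambda=\frac12$, $A_1=\{0,3\}$ and $A_2=[-2,-\frac54]\cup\{1\}$.
The midpoint $\frac32$ of $A_1$ is a fixed point, with $a_1=0$, $c_2=-\frac32$,
$a_2=1$ and $c_1=3$. After any small deformation, the midpoint of $A_1^\theta$ is
still a fixed point with two projections. Theorem \ref{t:eb} applies at such
points too.
\end{remark}

\end{document}
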